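# Certified non-parametric identification of Hammerstein systems

Claude

*Autonomous unpublished manuscript*

A discrete-time Hammerstein system is driven by an i.i.d. input and observed in i.i.d. noise. We ask whether the data can certify the integrated square error of an estimate of its non-linearity. The only a priori information is one number that bounds the characteristic, the fourth moment of the noise and a weighted sum of the impulse response. No smoothness is assumed. For any truncated estimate computed from earlier data, we construct an upper confidence bound on the error which is valid for every such system and every number $n$ of new observations. For a non-constant characteristic and a consistent estimate, the bound exceeds the true error by $O(n^{-1/2})$ in probability if the gain of the linear subsystem varies with frequency, and by $O(\log\log n/\log n)$ if the subsystem is all-pass and has memory. For atomless inputs and characteristics strictly inside the a priori bound, we prove converse results. Under Gaussian noise both orders are optimal, and in the first case so is the constant. For a memoryless subsystem there are noise laws under which no valid bound tends to zero. A stopping rule for reaching a prescribed accuracy is also given.

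## 1. Introduction

A Hammerstein system passes its input through a memoryless non-linearity $m$ and then through a linear filter. Greblicki and Pawlak (1986) treated $m$ as a regression function, and Greblicki (1989) recovered it with trigonometric and Hermite series. The later theory is surveyed by Greblicki and Pawlak (2008). Its purpose is to do without a priori information. Greblicki (1989) ends by objecting that a parametric algorithm can be trusted only by someone who already knows the form of $m$.

A similar objection applies to non-parametric algorithms. Consistency does not say whether the observations collected so far are enough. Convergence can be arbitrarily slow (Györfi *et al.* 2002, ch. 3), and rates of convergence presuppose smoothness. For a series estimate, the missing quantity is the energy of the omitted terms.

In memoryless regression this is a real obstacle, because a rough component of $m$ looks like noise. Confidence balls that require no smoothness rely on knowledge of the noise variance (Li 1989, Baraud 2004, Robins and van der Vaart 2006). Distribution-free confidence intervals do not shrink when the input has no atoms (Barber 2020, Lee and Barber 2021). The rate at which the noise variance can be estimated itself depends on smoothness and dimension (Aronow and Lopatto 2026, Dobriban *et al.* 2026). In system identification, finite-sample regions have been obtained for parametric models (Csáji *et al.* 2015) and for band-limited functions (Csáji and Horváth 2022).

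We show that the dynamics, usually treated as an extra source of noise, removes the obstacle. We assume i.i.d. input and noise and the bounds (2) below. One confidence bound is then valid for all systems. If $m$ is not constant and the estimate is consistent, its accuracy depends on the linear subsystem as follows.

| Linear subsystem | Excess of the bound over the error | Observations needed to certify error $\eta$, beyond those needed to reach it |
|---|---|---|
| non-constant gain | $n^{-1/2}$ | $\eta^{-2}$ |
| all-pass, with memory | $\log\log n/\log n$ | $\exp\{\Theta(\eta^{-1}\log\eta^{-1})\}$ |
| memoryless | need not vanish | may be infinite |

The upper bounds hold for every input distribution. The matching lower bounds apply to all procedures. They require an atomless input and a characteristic strictly inside its a priori bound. They also require a noise with a Gaussian component in the first two rows, and with a small bounded component in the third.

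Several ingredients are borrowed. Residual correlations are a standard tool of model validation (Billings and Voon 1986, Ljung and Guo 1997). Separating white noise from a filtered signal by their spectra is classical in errors-in-variables models (Anderson and Deistler 1984). Our all-pass argument is a quantitative relative of the Darmois–Skitovich theorem (Kagan *et al.* 1973). The rate $\log\log n/\log n$ was found by Kotekal (2024) for the variance of a noise known to be Gaussian and added to bounded means; here the noise law is unknown, and the filter supplies the information. The lower bounds use random characteristics, as in Barber (2020), and moment matching by Gauss quadrature, as in Wu and Yang (2020).

## 2. The identified system

The system is
$$Y_t=\sum_{j=0}^\infty\lambda_j\,m(U_{t-j})+Z_t,\qquad \lambda_0=1. \tag{1}$$
The inputs $U_t$ are i.i.d. with an arbitrary law $\mu$ on $R^d$. The noise $Z_t$ is i.i.d., independent of the input, with zero mean and variance $\sigma^2$. The characteristic $m$ is a Borel function. After a shift of the output by one step, the state-space model of Greblicki (1989) corresponds to $\lambda_j=c^TA^jb$.

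We write $\theta$ for the collection of $\mu$, $m$, $\lambda$ and the noise law, all of which are unknown. For a known $B\ge1$, the class $\mathcal S(B)$ consists of the systems with
$$\sup|m|\le B,\qquad \sum_j(1+j)|\lambda_j|\le B,\qquad EZ_0^4\le B^4. \tag{2}$$

The regression $E\{Y_t|U_t=u\}$ differs from $m(u)$ by a constant. We therefore measure the error of an estimate $\varphi$ by
$$L=L(\varphi)=\min_\beta\int(\varphi-m-\beta)^2d\mu .$$
For a symmetric input and odd $m$ and $\varphi$, this is the usual integrated square error. With $v=\operatorname{var}m(U_0)$ and $c=\operatorname{cov}(m(U_0),\varphi(U_0))$, we have
$$L=v-2c+\operatorname{var}\varphi(U_0). \tag{3}$$

Let
$$\rho_h=\sum_j\lambda_j\lambda_{j+h},\qquad \kappa^2=\sum_{h\ge1}\rho_h^2 .$$
By (2), $\sum_{h>H}|\rho_h|\le B^2/H$. The squared gain at frequency $\omega$ is $\rho_0+2\sum_{h\ge1}\rho_h\cos h\omega$. We call the system

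- *selective* if $\kappa>0$;
- *all-pass* if $\kappa=0$ and $\lambda_j\ne0$ for some $j\ge1$;
- *memoryless* otherwise.

An all-pass example is $\lambda_j=(a-a^{-1})a^{j-1}$ for $j\ge1$, where $0<|a|<1$.

In §§ 3–5, $\varphi$ is computed in any way from observations with $t\le0$. It is truncated so that $|\varphi|\le B^2$, a bound which the regression also satisfies. Its error is assessed from $(U_1,Y_1),\dots,(U_n,Y_n)$. We condition on the past, and call the system, the function $\varphi$ and the past inputs together a *configuration*. The letter $C$ denotes constants that may change from line to line.

## 3. The residual algorithm

Put $X_t=\varphi(U_t)$. If $\lambda$ were known, we could form the residual
$$Y_t-\sum_j\lambda_jX_{t-j}=Z_t+\sum_j\lambda_j(m-\varphi)(U_{t-j}).$$
Its variance $\sigma^2+L\rho_0$ confounds the error with the noise. Its autocovariance at a lag $h\ge1$, however, is $L\rho_h$, whatever the smoothness of $m$. Moreover, $\operatorname{cov}(Y_j,X_0)=c\lambda_j$, so $\lambda$ can be estimated.

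Let $\tilde X_t,\tilde Y_t$ be $X_t,Y_t$ minus their sample means for $1\le t\le n$, and zero for other $t$. For finitely supported sequences, write $\langle A,A'\rangle_l=n^{-1}\sum_tA_{t+l}A'_t$. Let $J=\lfloor n^{1/3}\rfloor$, and put
$$\hat\lambda_j=\langle\tilde Y,\tilde X\rangle_j/\langle\tilde Y,\tilde X\rangle_0$$
for $0\le j\le2J$, and $\hat\lambda_j=0$ otherwise. With $*$ denoting convolution, define
$$e=\tilde Y-\hat\lambda*\tilde X,\qquad \hat\rho_h=\sum_j\hat\lambda_j\hat\lambda_{j+h},\qquad
\hat L_n=\frac{\sum_{h=1}^J\hat\rho_h\langle e,e\rangle_h}{\sum_{h=1}^J\hat\rho_h^2}. \tag{4}$$
If a denominator vanishes, set $\hat L_n=0$.

Let the configuration depend on $n$, with $|c|$ and $\kappa$ bounded away from zero. Writing $[A,A']_l=n^{-1}\sum_{t=1}^nA_{t+l}A'_t$, we shall show that
$$\hat L_n-L=\kappa^{-2}\sum_{h=1}^J\rho_h[Z,Z]_h+O_P\big(\sqrt{L/n}+n^{-2/3}\big). \tag{5}$$

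For an array indexed by $n$ and a lag $l$, write $D_{n,l}=\mathcal O(a_n)$ if $|D_{n,l}|\le A_nD'_{n,l}$, where $A_n=O_P(1)$ does not depend on $l$ and $\sup_lE(D'_{n,l})^2\le a_n^2$. Two rules follow at once. A combination of entries with deterministic weights of absolute sum at most $w_n$ is $\mathcal O(w_na_n)$. The Euclidean norm of $O(J)$ entries is $O_P(\sqrt J\,a_n)$.

*Sample covariances.* Replace the past by an independent random past, which makes the system stationary. Let $X^\circ,Y^\circ$ be the resulting processes minus their expectations. For $A,A'\in\{X,Y\}$ and $|l|\le5J$,
$$\langle\tilde A,\tilde A'\rangle_l=[A^\circ,A'^\circ]_l+\mathcal O(n^{-2/3}),\qquad [A^\circ,A'^\circ]_l=EA^\circ_lA'^\circ_0+\mathcal O(n^{-1/2}). \tag{6}$$
The second relation is Lemma A.1 in the Appendix. In the first there are three sources of error. Changing the past alters the outputs by amounts whose absolute sum is at most $2B^2$, and so costs $\mathcal O(1/n)$. Centring produces products of two means, each $\mathcal O(n^{-1/2})$ by Lemma A.1. Adding or removing $O(J)$ summands costs $\mathcal O(J/n)$.

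Let $\lambda^\flat$ be $\lambda$ truncated after lag $2J$, and let $\Delta=\hat\lambda-\lambda^\flat$. By (6),
$$\Delta_j=\mathcal O(n^{-1/2}),\qquad \|\Delta\|_2=O_P(n^{-1/3}),\qquad \hat\rho_h-\rho_h=\mathcal O(n^{-1/2})\quad(1\le h\le J). \tag{7}$$
Indeed, $\hat\rho_h-\rho_h$ consists of a part linear in $\Delta$ with summable weights, a quadratic part bounded by $\|\Delta\|_2^2$, and a truncation error $O(J^{-2})$.

*The ideal residual.* Put $V=\tilde Y-\lambda^\flat*\tilde X$ and $V^\circ=Y^\circ-\lambda^\flat*X^\circ$. Then $V^\circ_t=Z_t+S_t$, where $S_t=\sum_jf_j(U_{t-j})$. Here $f_j$ is the centred version of $\lambda_j(m-\varphi)$ for $j\le2J$, and of $\lambda_jm$ for $j>2J$. With $\zeta=\sqrt L+1/J$,
$$\sum_j\sup|f_j|\le C,\qquad \sum_j\|f_j\|_{L_2(\mu)}\le C\zeta .$$

Let $1\le h\le J$. Conditioning on the input shows that $[Z,S]_h$ and $[S,Z]_h$ have zero mean and variance at most $C\zeta^2/n$. Next, $ES_hS_0=L\rho_h+O(J^{-2})$. Replacing $U_i$ by an independent copy changes $n[S,S]_h$ by a variable whose $L_2$ norm $D_i$ satisfies $\sup_iD_i\le C\zeta$ and $\sum_iD_i\le Cn\zeta$. The Efron–Stein inequality thus gives $\operatorname{var}[S,S]_h\le C\zeta^2/n$.

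Expanding the convolutions and using (6), we obtain
$$\langle V,V\rangle_h=L\rho_h+[Z,Z]_h+\mathcal O(\zeta n^{-1/2}+n^{-2/3}). \tag{8}$$
In the same way, for $|l|\le3J$,
$$\langle V,\tilde X\rangle_l=EV^\circ_lX^\circ_0+\mathcal O(n^{-1/2}),\qquad \sum_l|EV^\circ_lX^\circ_0|\le C\zeta. \tag{9}$$

*The actual residual.* Since $e=V-\Delta*\tilde X$,
$$\langle e,e\rangle_h=\langle V,V\rangle_h-\sum_j\Delta_j\big(\langle V,\tilde X\rangle_{j+h}+\langle V,\tilde X\rangle_{j-h}\big)+\langle\Delta*\tilde X,\Delta*\tilde X\rangle_h .$$
By (7), (9) and the Cauchy–Schwarz inequality, the middle term is $\mathcal O(\zeta n^{-1/2}+n^{-2/3})$. The last term is at most
$$\|\Delta\|_2^2\sum_{|l|\le2J}|\langle\tilde X,\tilde X\rangle_l|=O_P(n^{-2/3})$$
in absolute value. Since $L$ is bounded, (7) and (8) now give
$$\langle e,e\rangle_h-L\hat\rho_h=[Z,Z]_h+\mathcal O\big(\sqrt{L/n}+n^{-2/3}\big)=\mathcal O(n^{-1/2}).$$

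The difference $\hat L_n-L$ is the sum of these quantities with weights $\hat\rho_h$, divided by $\sum_{h=1}^J\hat\rho_h^2=\kappa^2+O_P(n^{-1/3})$. Replacing the weights by $\rho_h$ costs $O_P(J/n)$. This proves (5).

The variables $\sqrt n[Z,Z]_h$, $h\ge1$, are uncorrelated with variance $\sigma^4$. In (5), the lags beyond a fixed $H$ therefore contribute a variance of at most $C/(nH^2)$. The remaining lags form a sum of $H$-dependent variables with bounded fourth moments. The central limit theorem applies to this sum along any subsequence on which $\sigma$ and all the $\rho_h$ converge. Letting $H\to\infty$, we arrive at the following result.

**Theorem 1**

Take any sequence of configurations with systems in $\mathcal S(B)$ and with $|c|$ and $\kappa$ bounded away from zero. Then
$$\hat L_n-L=O_P(n^{-1/2}).$$
If, in addition, $L\to0$ and $\sigma^2/\kappa\to\gamma$, then $\sqrt n(\hat L_n-L)$ converges in law to $N(0,\gamma^2)$.

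The condition on $c$ holds as soon as the estimate is moderately good, because
$$L\le v/4\quad\text{implies}\quad c\ge v-\sqrt{vL}\ge v/2. \tag{10}$$

## 4. The guaranteed algorithm

Algorithm (4) is explicit, but its guarantee is asymptotic and it requires $\kappa>0$. We now construct an interval that is valid for every $n$ and every system. Consider the following statistics, each with a weight.

1. $Y_t$, $X_t$ and $X_t^2$, with weight 1.
2. $Y_{t+l}X_t$ and $Y_{t+l}Y_t$ for $l\ge0$, with weight $(1+l)^{-2}$.
3. The function $s\mapsto\exp(is\sum_{k=0}^lx_kY_{t+k})$, regarded as an element of $L_2[0,1]$, with weight $2^{-\nu}(1+l)^{-2}$. Here $x=(x_0,\dots,x_l)$ is the $\nu$th vector, $\nu\ge1$, in a fixed enumeration of all finite rational vectors with $\sum|x_k|\le1$.

Let $T(\theta,\varphi)$ be the vector of their stationary expectations. Let $\hat T_n$ be the vector of their averages $n^{-1}\sum_{t=1}^{n-l}$, where $l=0$ in the first group and empty sums are zero. The squared norm of such a vector is the weighted sum of the squared norms of its coordinates.

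By Lemma A.1, a coordinate with lag $l$ has root mean square error at most $4B^4(5n^{-1/2}+\min(l/n,1))$. The weights add up to less than 7.3, and the weighted sum of $\min(l/n,1)^2$ is at most $5/n$. Hence $E\|\hat T_n-T\|^2\le6000B^8/n$. For $0<\delta<1$ and every configuration, it follows that
$$P\{\|\hat T_n-T(\theta,\varphi)\|<\varepsilon_n(\delta)\}\ge1-\delta,\qquad \varepsilon_n(\delta)=\frac{100B^4}{\sqrt{n\delta}}. \tag{11}$$

Let $\mathcal K_n(\delta)$ be the set of pairs $(\theta',\varphi')$, with $\theta'\in\mathcal S(B)$ and $|\varphi'|\le B^2$, for which
$$\|\hat T_n-T(\theta',\varphi')\|<\varepsilon_n(\delta).$$
Define $I_n(\delta)$ as the smallest closed interval containing the errors $L'$ of all these pairs, and as $\{0\}$ if there are none. Let $R_n(\delta)$ be its upper end. Both ends are Borel functions of $\hat T_n$, since they are semicontinuous on the open set where $\mathcal K_n(\delta)$ is non-empty.

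By (11), $L\in I_n(\delta)$ with probability at least $1-\delta$. It remains to show that the interval is short.

## 5. Convergence of the guaranteed algorithm

Fix a system $\theta$ which is not memoryless and has $v>0$. Define
$$\psi(x)=x^{-1/2}\ \text{ if }\theta\text{ is selective},\qquad \psi(x)=\frac{\log\log x}{\log x}\ \text{ if }\theta\text{ is all-pass}.$$
Constants now depend only on $\theta$ and $B$, and primes refer to a second pair $(\theta',\varphi')$. We shall show that, for $L\le v/4$ and all sufficiently small $\varepsilon$,
$$\|T(\theta,\varphi)-T(\theta',\varphi')\|\le\varepsilon\quad\text{implies}\quad|v-v'|+|L-L'|\le C\psi(\varepsilon^{-2}). \tag{12}$$

The first two groups of statistics give $|c\lambda_j-c'\lambda_j'|\le C(1+j)\varepsilon$. At $j=0$ this reads $|c-c'|\le C\varepsilon$. Using (10) and then (2), we get
$$|\lambda_j-\lambda_j'|\le C(1+j)\varepsilon,\qquad \|\lambda-\lambda'\|_2^2\le C\varepsilon,\qquad |\rho_h-\rho_h'|\le C(1+h)\varepsilon. \tag{13}$$
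By (3), $|L-L'|\le|v-v'|+C\varepsilon$. So only $v-v'$ has to be bounded.

*Selective systems.* Choose $h\ge1$ with $\rho_h\ne0$. Since $\operatorname{cov}(Y_h,Y_0)=v\rho_h$, we have $|v\rho_h-v'\rho_h'|\le C\varepsilon$. With (13), this gives $|v-v'|\le C\varepsilon$, which is (12). Since $\sigma^2=\operatorname{var}Y_0-v\rho_0$, we also have
$$|\sigma^2-\sigma'^2|\le C\varepsilon. \tag{14}$$

*All-pass systems.* Here the output is uncorrelated, and second moments do not determine $v$. We recover the higher cumulants of $m(U_0)$ and then use its boundedness. There are three steps.

*Step 1: eliminating the noise.* Let $W_t=m(U_t)-Em(U_t)$, so that $|W_t|\le2B$. For a fixed vector $x$ from the enumeration,
$$\sum_kx_k(Y_k-EY_k)=\sum_kx_kZ_k+\sum_{t\in\mathbb Z}y_tW_t,\qquad y_t=\sum_kx_k\lambda_{k-t},$$
where $\lambda_j=0$ for $j<0$. In the corresponding variable of $\theta'$, replace $\lambda'$ by $\lambda$. By (13), this changes it by at most $C\sqrt\varepsilon$ in $L_2$.

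The third group of statistics now shows that the characteristic functions of $\sum x_kZ_k+\sum y_tW_t$ and $\sum x_kZ'_k+\sum y_tW'_t$ differ by at most $C\sqrt\varepsilon$ in $L_2[0,1]$. Both are Lipschitz with a constant depending only on $B$. They therefore differ by at most $C\varepsilon^{1/3}$ uniformly on $[0,1]$ and, by conjugation, on $[-1,1]$.

Put
$$K(z)=\log Ee^{izW_0}-\log Ee^{izW_0'},\qquad \Gamma(s)=\log Ee^{isZ_0}-\log Ee^{isZ_0'} .$$
The function $K$ is analytic for $|z|\le1/(8B)$, and there $|K(z)|\le C|z|^2$. Let $s_1=1/(8B^2)$. Choose $s_0\le s_1/2$, depending only on $B$, so that all the characteristic functions involved stay within $1/2$ of 1 on $[-s_0,s_0]$. On that interval,
$$\Big|\sum_k\Gamma(x_ks)+\sum_tK(y_ts)\Big|\le C\varepsilon^{1/3},\qquad \Big|\Gamma(s)+\sum_jK(\lambda_js)\Big|\le C\varepsilon^{1/3},$$
where the second inequality is the case $x=(1)$.

Apply the second inequality at the finitely many points $x_ks$ and subtract. The unknown noise laws cancel. The function
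$$H(z)=\sum_tK(y_tz)-\sum_{k,j}K(x_k\lambda_jz)$$
thus satisfies $|H|\le C\varepsilon^{1/3}$ on $[-s_0,s_0]$. It is analytic and bounded by $C$ for $|z|<s_1$. By Theorem A.1(ii), there is $a>0$ such that
$$|H(z)|\le C\varepsilon^a\quad\text{for }|z|\le s_1/2. \tag{15}$$

*Step 2: recovering the cumulants.* If $K(z)=\sum_{p\ge2}K_pz^p$, then $H(z)=\sum_{p\ge2}q_pK_pz^p$, where
$$q_p=\sum_ty_t^p-\sum_{k,j}(x_k\lambda_j)^p .$$
We choose $x$ so that
$$Q^3:=\sum_{t\ne0}|y_t|^3+\sum_{k,j}|x_k\lambda_j|^3<|y_0|^3. \tag{16}$$

To see that this is possible, first take the infinite vector $x=\lambda$. The all-pass property gives $y_0=\rho_0$ and $y_t=0$ for $t\neq0$. Then (16) reads $(\sum|\lambda_j|^3)^2<(\sum\lambda_j^2)^3$, which holds because at least two of the $\lambda_j$ are non-zero. Both sides of (16) are continuous in $x\in\ell_1$ and homogeneous of degree three. So (16) holds for some vector in the enumeration, and this vector depends only on $\lambda$.

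For every $p\ge3$, we then have
$$|q_p|\ge|y_0|^p-Q^p\ge|y_0|^p(1-Q^3/|y_0|^3).$$
Cauchy's inequalities and (15) give $|K_p|\le C\varepsilon^a(2/(s_1|y_0|))^p$ for $p\ge3$. Also $K_2=-w/2$, where $w=v-v'$. Let $M(z)=Ee^{zW_0}$, $M_1(z)=Ee^{zW_0'}$ and $s_2=s_1|y_0|/4$. Summing the series, we get
$$|\log M(z)-\log M_1(z)-wz^2/2|\le C\varepsilon^a\quad\text{for }|z|\le s_2. \tag{17}$$

*Step 3: using boundedness.* Inequality (17) is unchanged if $M$ and $M_1$ are interchanged and the sign of $w$ is reversed. We may therefore suppose that $0<w\le B^2$. The entire function
$$F(z)=M_1(z)-M(z)e^{-wz^2/2}$$
satisfies $|F|\le C\varepsilon^a$ for $|z|\le s_2$.

Let $r=8B/w$, which exceeds $s_2$. Jensen's inequality gives $M_1(r)\ge1$, whereas
$$M(r)e^{-wr^2/2}\le e^{2Br-wr^2/2}=e^{-16B^2/w}<1/2 .$$
Hence $F(r)\ge1/2$. On the circle $|z|=er$ we have $|F|\le e^{C/w}$. The three circles theorem, with radii $s_2$, $r$ and $er$, yields
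$$-\log2\le\frac{\log(C\varepsilon^a)}{\log(er/s_2)}+\frac Cw .$$
Thus $\log(1/\varepsilon)\le Cw^{-1}\log(C/w)$, and so $w\le C\log\log(1/\varepsilon)/\log(1/\varepsilon)$. This completes the proof of (12).

Now let $0<\delta'\le\delta$. On the event (11) at level $\delta'$, every pair in $\mathcal K_n(\delta)$ has its vector $T$ within $2\varepsilon_n(\delta')$ of the true one. Applying (12), we obtain our main result.

**Theorem 2**

(a) For every $\theta\in\mathcal S(B)$, every configuration and every $n$,
$$P\{L\in I_n(\delta)\}\ge1-\delta .$$

(b) Let $\theta\in\mathcal S(B)$ be selective or all-pass, with $v>0$. There is $C=C(\theta,B)$ with the following property. If $L\le v/4$, $\delta'\le\delta$ and $n\delta'\ge C$, then with probability at least $1-\delta'$ the length of $I_n(\delta)$ is at most $C\psi(n\delta')$, and
$$R_n(\delta)\le L+C\psi(n\delta').$$

The algorithm is not told the type of the system. Its constants are crude, but they can be sharpened with the help of (4).

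Let $\delta_n=\delta/(2\sqrt n)$. For each configuration, take the $(1-\delta+\delta_n)$-quantile of $L-\hat L_n$. Let $Q_n$ be the supremum of these quantiles over all configurations whose pair lies in $\mathcal K_n(\delta_n)$. It is measurable for the same reason as $R_n$. Define
$$R_n^*=\min\{R_n(\delta_n),\ \hat L_n+Q_n\},$$
with $R_n^*=0$ if $\mathcal K_n(\delta_n)$ is empty. We can have $L>R_n^*$ only if the true pair is outside $\mathcal K_n(\delta_n)$ or $L-\hat L_n$ exceeds its own quantile. These events have total probability at most $\delta$.

Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. Suppose that $\theta$ is selective, $v>0$ and $L\to0$. Take any sequence of configurations whose vectors $T$ lie within $2\varepsilon_n(\delta_n)\to0$ of the true one. By (12)–(14) and the tail bound on $\rho_h$, it satisfies
$$L'\to0,\qquad c'\to v,\qquad \kappa'\to\kappa,\qquad \sigma'\to\sigma .$$
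By Theorem 1, its quantiles multiplied by $\sqrt n$ tend to $z_\delta\sigma^2/\kappa$. Since the sequence is arbitrary, this convergence is uniform. Hence $\sqrt nQ_n\to z_\delta\sigma^2/\kappa$ in probability, by (11). Together with Theorems 1 and 2, this gives the next result.

**Theorem 3**

For every $\theta\in\mathcal S(B)$, every configuration and every $n$, we have $P\{L\le R_n^*\}\ge1-\delta$.

Fix $\theta$ with $v>0$, and let the estimates vary with $n$ so that $L\to0$. If $\theta$ is all-pass, then $R_n^*\le L+O_P(\log\log n/\log n)$. If $\theta$ is selective, then $R_n^*\le L+O_P(n^{-1/2})$ and, when $\sigma>0$,
$$\liminf_{n\to\infty}P\{\sqrt n(R_n^*-L)\le x\}\ge\Phi(\kappa x/\sigma^2-z_\delta)\quad\text{for all }x. \tag{18}$$

These statements hold along every such sequence of configurations. They therefore also hold unconditionally when $L\to0$ in probability.

## 6. Lower bounds

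We now allow any estimate $\hat\varphi_n$ and any bound $\hat R_n$ computed from $n$ consecutive observations. We call the pair a *certificate* if
$$P_\theta\{L(\hat\varphi_n)>\hat R_n\}\le\delta\quad\text{for all }\theta\in\mathcal S(B).$$
The following limits apply at each individual system, however simple its characteristic may be.

**Theorem 4**

Let $(\hat\varphi_n,\hat R_n)$ be certificates. Let $\theta\in\mathcal S(B)$ have an atomless input law, and let $b=B-\sup|m|>0$. In (a) and (b), suppose that $Z_t=G_t+D_t$, with $G_t\sim N(0,s^2)$ independent of $D_t$ and $s>0$.

(a) If $\kappa>0$, then for every $x>0$,
$$\limsup_{n\to\infty}P_\theta\{\sqrt n\hat R_n\le x\}\le\Phi(\kappa x/s^2-z_\delta).$$

(b) If $\kappa=0$, then for every $0<x<b^2/4$,
$$\limsup_{n\to\infty}P_\theta\{\hat R_n\le x\log\log n/\log n\}\le\delta .$$

(c) If $\theta$ is memoryless and $Z_t=\xi_t+D_t$, with independent centred summands and $|\xi_t|\le b$, then for every $n$,
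$$P_\theta\{\hat R_n<\operatorname{var}\xi_0\}\le\delta .$$

For Gaussian noise, the right-hand sides of (a) and (18) coincide. Thus $R_n^*$ has the best possible limiting distribution on $x>0$ whenever the estimate uses $o(n)$ observations and has error $o_P(n^{-1/2})$.

To prove the theorem, let $P'$ be the law of the data in the auxiliary model
$$Y_t=\sum_j\lambda_j\big(m(U_{t-j})+\xi_{t-j}\big)+Z_t' . \tag{19}$$
Here $\xi$ and $Z'$ are centred i.i.d. sequences, independent of each other and of the input, with $|\xi_t|\le b$ and $EZ_t'^4\le B^4$. A rough characteristic can imitate $\xi$. Precisely, Lemma A.2 shows that, if $Z_t'$ has a density or the system is memoryless,
$$P'\{\hat R_n<\operatorname{var}\xi_0\}\le\delta. \tag{20}$$
In each application, $Z_t$ is distributed as $Z_t'$ plus an independent centred variable. The fourth-moment condition then follows from Jensen's inequality.

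Part (c) is (20) with $Z'=D$, for then $P'=P_\theta$.

For (a), take $x'>x$ and $w=x'/\sqrt n$. Let $\xi_t$ be an $N(0,w)$ variable truncated at $\pm b$. Let
$$Z'_t=G'_t+D_t,\qquad G'_t\sim N(0,s^2-w\rho_0). \tag{21}$$
For large $n$, $\operatorname{var}\xi_0>x/\sqrt n$. Removing the truncation shifts the output vector by an amount whose expected Euclidean norm tends to zero. Because of the component $G'$, the law of the data changes by $o(1)$ in total variation.

Without truncation, the vector $(\sum_j\lambda_j\xi_{t-j}+G'_t)_{1\le t\le n}$ is normal with covariance $s^2I+wA$. The matrix $A$ has zero diagonal and off-diagonal entries $\rho_{|t-t'|}$. Under $P_\theta$ the corresponding vector has covariance $s^2I$, and everything else is the same.

The operator norm of $A$ is bounded, and $\operatorname{tr}A^2/n\to2\kappa^2$. So the eigenvalues $a_i$ of $wA/s^2$ satisfy $\max|a_i|\to0$ and $\sum a_i^2\to2\gamma^2$, where $\gamma=\kappa x'/s^2$. Under $P_\theta$, the log-likelihood ratio of the two normal laws is
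$$\frac12\sum_i\Big(\frac{a_i}{1+a_i}g_i^2-\log(1+a_i)\Big),$$
with independent standard normal $g_i$. It converges in law to $N(-\gamma^2/2,\gamma^2)$. By the Neyman–Pearson lemma, an event of probability at most $\delta+o(1)$ in the auxiliary model has $P_\theta$-probability at most $\Phi(\gamma-z_\delta)+o(1)$. Now apply (20) and let $x'\downarrow x$.

For (b), take $x<x'<b^2/4$, and put
$$w=x'\log\log n/\log n,\qquad k=\lfloor b^2/(4w)\rfloor .$$
Keep (21), and let $\xi_t$ be distributed as $\sqrt w\chi_k$, with $\chi_k$ from Lemma A.3. Then $|\xi_t|\le b$ and $\operatorname{var}\xi_t=w$. Since $\kappa=0$, replacing all the $\xi_t$ by $N(0,w)$ variables turns $P'$ into exactly $P_\theta$.

We replace them one at a time. The variable $\xi_i$ enters the output along the vector $u_i=(\lambda_{t-i})_{1\le t\le n}$, where $|u_i|^2\le\rho_0$ and $\sum_i|u_i|^2=n\rho_0$. The vector $G'$ is rotation invariant, and its coordinates have variance at least $s^2/2$ for large $n$. By Lemma A.3, one replacement therefore costs at most $(2w|u_i|^2/s^2)^k$ in total variation.

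The joint contribution of the indices below $-N$ tends to zero in $L_2$ as $N\to\infty$. Because of $G'$, its effect in total variation also vanishes. Consequently the distance between $P'$ and $P_\theta$ is at most
$$n(2w\rho_0/s^2)^k=n^{1-b^2/(4x')+o(1)}\to0 .$$
With (20), this proves (b).

## 7. Identification with a prescribed accuracy

Let $\varphi_n$ be any estimate based on $n$ observations and bounded by $B^2$. Fix an accuracy $\eta>0$. At stage $k=1,2,\dots$, put
$$n_k=2^k\lceil\eta^{-2}\rceil,\qquad \delta^{(k)}=\delta/(2k^2).$$
Compute $\varphi_{n_k}$ from the first $n_k$ observations and $R_{n_k}(\delta^{(k)})$ from the next $n_k$. Stop at the first stage at which this bound is at most $\eta$, and return the current estimate $\hat\varphi$. Let $\tau$ be the number of observations used.

**Theorem 5**

(a) For every $\theta\in\mathcal S(B)$,
$$P_\theta\{\tau<\infty,\ L(\hat\varphi)>\eta\}\le\delta .$$

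(b) Let $\theta\in\mathcal S(B)$ be selective or all-pass, with $v>0$, and let $L(\varphi_n)\to0$ in probability. Then $\tau<\infty$ almost surely.

Moreover, for $0<\alpha<1/2$, let $n(\eta)$ be the sample size from which on $P\{L(\varphi_n)>\eta/2\}\le\alpha$. There is $C=C(\theta,B,\delta,\alpha)$ such that, for $\eta\le\min(v,1)/2$, with probability at least $1-2\alpha$,
$$\tau\le\begin{cases}C\max\{n(\eta),\ \eta^{-2}\}&\text{if }\theta\text{ is selective},\\ C\max\{n(\eta),\ \exp(C\eta^{-1}\log\eta^{-1})\}&\text{if }\theta\text{ is all-pass}.\end{cases}$$

Part (a) follows from Theorem 2(a), since $\sum_k\delta^{(k)}<\delta$.

For (b), apply Theorem 2(b) with $\delta'=\min(\alpha,\delta^{(k)})$, so that $n_k\delta'\ge2^k\lceil\eta^{-2}\rceil/(Ck^2)$. In the selective case, $C\psi(n_k\delta')\le\eta/2$ for all $k$ beyond a constant. In the all-pass case, $n_k\delta'\ge\sqrt{n_k}/C$, so the same inequality holds once $\log n_k\ge C\eta^{-1}\log\eta^{-1}$. At the first such stage with $n_k\ge n(\eta)$, the bound is at most $\eta$ with probability at least $1-2\alpha$. Since $\alpha$ is arbitrary, the same argument shows that $R_{n_k}(\delta^{(k)})\to0$ in probability for any fixed $\eta>0$. Hence $\tau<\infty$ almost surely.

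The terms in $\eta$ cannot be avoided. Any stopping rule satisfying (a) gives a certificate: report $(\hat\varphi,\eta)$ if $\tau\le n$, and $(0,B^2)$ otherwise. Under the respective assumptions of Theorem 4, and for the values of $x$ allowed there, we get as $\eta\to0$
$$P\{\tau\le x^2\eta^{-2}\}\le\Phi(\kappa x/s^2-z_\delta)+o(1)$$
in case (a), and
$$P\{\log\tau\le x\eta^{-1}\log\eta^{-1}\}\le\delta+o(1)$$
in case (b). In case (c), $P\{\tau<\infty\}\le\delta$ whenever $\eta<\operatorname{var}\xi_0$.

The trigonometric algorithm of Greblicki (1989) has the consistency required in Theorem 5, for any input density $f$ on $[-\pi,\pi]$. We take it with the full trigonometric system, truncate it at $\pm B^2$, and let the number of terms $N$ satisfy $N\to\infty$ and $N/n\to0$.

Indeed, by Lemma A.1 each empirical coefficient has mean square error $O(1/n)$, so the random parts of the numerator and denominator vanish in $L_2$. The partial sums of an integrable function converge to it in measure, by Kolmogorov's theorem (Zygmund 1959, ch. VII). The ratio therefore converges to the regression in measure on $\{f>0\}$. Bounded convergence gives $EL(\varphi_n)\to0$.

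## 8. Numerical example

We evaluate the formulae for the example of Greblicki (1989); no simulation is involved. The input is uniform on $(-1,1)$, the characteristic is a saturation at $\pm0.5$, $\lambda_j=a^j$ with $a=0.25$, and the noise is uniform on $(-0.5,0.5)$. We may take $B=2$. Then
$$v=1/6,\qquad \sigma^2=1/12,\qquad \kappa=a(1-a^2)^{-3/2}\approx0.275 .$$
For $\delta=0.05$ and a consistent estimate, the margin $Q_n$ added to $\hat L_n$ is asymptotically about $0.50/\sqrt n$.

Now set $a=0$. The output is then less variable, and the regression problem looks easier. Yet by Theorem 4(c), every certificate reports an error of at least $1/12$ with probability at least 0.95, for every $n$. This is half of the whole variance of the characteristic.

## 9. Final remarks

A bound on $L$ also gives confidence intervals. Add to $\varphi$ the difference between the sample means of $Y_t$ and $X_t$. On the event (11), the squared $L_2(\mu)$ distance of the result from the regression is at most $R_n(\delta)+2\varepsilon_n(\delta)^2$. By Chebyshev's inequality, a band of half-width $\{(R_n(\delta)+2\varepsilon_n(\delta)^2)/\alpha\}^{1/2}$ covers the regression at a new input with probability at least $1-\delta-\alpha$. For systems with memory, a non-constant $m$ and a consistent estimate, this width tends to zero. This is the behaviour which Barber (2020) and Lee and Barber (2021) rule out in distribution-free memoryless regression.

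In the selective case, (14) shows that the same construction estimates $\sigma^2$ at the rate $n^{-1/2}$. This holds in any input dimension, provided that $v>0$ and $L\le v/4$.

Some a priori information must remain. A bound on the size of $m$ is needed, since a tall spike on a set not yet visited changes $L$ arbitrarily. Nor can the noise be an arbitrary stationary process. Model (19) is itself a Hammerstein system with stationary noise $\sum_j\lambda_j\xi_{t-j}+Z'_t$, and by (20) no certificate tends to zero there.

Algorithm (4) is easy to compute. The bounds $R_n$ and $R_n^*$ involve optimization over $\mathcal S(B)$, and we make no claim about their computational cost. Their validity is uniform over the class, while the constants in their rates depend on the system. The best constants for non-Gaussian noise and for all-pass systems are not determined here.

## Appendix

**Theorem A.1**

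(i) (Efron–Stein inequality; Steele 1986.) Let $S$ be a square integrable function of independent variables, and let $S^{(i)}$ be obtained by replacing the $i$th variable with an independent copy. Then $\operatorname{var}S\le\frac12\sum_iE|S-S^{(i)}|^2$. This extends to countably many variables by martingale convergence.

(ii) (Two-constants theorem for a slit disc; Ransford 1995, § 4.3.) For $0<s_0\le s_1/2$ there is $a\in(0,1)$ with the following property. If $H$ is analytic with $|H|\le M$ for $|z|<s_1$, and $|H|\le\epsilon\le M$ on $[-s_0,s_0]$, then $|H|\le\epsilon^aM^{1-a}$ for $|z|\le s_1/2$.

(iii) (Hadamard's three circles theorem.) For an entire $F\not\equiv0$, the function $\log\max_{|z|=r}|F(z)|$ is convex in $\log r$.

For a process $A_t=\sum_{j\ge0}f_j(U_{t-j})+\alpha Z_t$, put
$$\|A\|_*=\sum_j(1+j)\sup|f_j|+|\alpha|B .$$
Thus $\|Y\|_*\le2B^2$, $\|X\|_*\le B^2$ and $\|1\|_*=1$.

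**Lemma A.1**

Let $A,A'$ be two such processes, let $l\ge0$, and let $I\subset\{1,\dots,n-l\}$. Given any past, the root mean square deviation of $S=\sum_{t\in I}A_{t+l}A'_t$ from its stationary expectation is at most $5\sqrt n\|A\|_*\|A'\|_*$.

For $S=\sum_{t\in I}\exp(is\sum_{k=0}^lx_kY_{t+k})$, with $|s|\le1$ and $\sum|x_k|\le1$, the deviation is at most $5\sqrt n\|Y\|_*$.

*Proof.* The $L_4$ norm of $A_t$ is at most $\|A\|_*$. Replacing one pair $(U_i,Z_i)$ by an independent copy changes the $A_t$ by variables whose $L_4$ norms add up to at most $2\|A\|_*$. The same holds for $t\ge1$ when the whole past is replaced, because $\sum_{t\ge1}\sum_{j\ge t}2\sup|f_j|\le2\|A\|_*$.

By Hölder's inequality, either operation changes $S$ by at most $4\|A\|_*\|A'\|_*$ in $L_2$. By Theorem A.1(i), the variance plus the squared bias is at most $(8n+16)\|A\|_*^2\|A'\|_*^2$, and $8n+16\le25n$. For the exponential sum, either operation costs at most $2\|Y\|_*$, and the same calculation applies. ∎

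**Lemma A.2**

Let $\mu$ be atomless and $\sup|m|\le B-b$. If $Z'_t$ has a density or the system is memoryless, then every certificate satisfies (20) in model (19).

*Proof.* Let $w=\operatorname{var}\xi_0>0$, and fix $n$ and $N$. Divide $R^d$ into $M$ cells of measure $1/M$. Let $r_0$ be a random function, independent of $(U,\xi,Z')$, whose values on the cells are independent copies of $\xi_0$. Obtain $r$ from $r_0$ as follows: on each cell visited by some $U_t$ with $-N<t\le n$, use the value $\xi_t$ belonging to the first such visit. Then
$$\|r-r_0\|_{L_2(\mu)}\le2b\sqrt{(n+N)/M}. \tag{A.1}$$

Given $(U,Z')$, the values of $r$ are still independent copies of $\xi_0$. So $r$ is independent of $(U,Z')$. Given $r$, the process
$$Y_t^r=\sum_j\lambda_j(m+r)(U_{t-j})+Z'_t$$
is therefore the output of a system in $\mathcal S(B)$, and the certificate fails for it with probability at most $\delta$.

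Except on an event of probability at most $(n+N)^2/M$, the $n+N$ inputs fall in distinct cells. Given $(U,\xi,r_0)$, the vectors $(Y_t^r)_{1\le t\le n}$ and $(Y_t)_{1\le t\le n}$ from (19) are then translates of the noise vector. The two translations differ by at most $2b\sum_{j>N}|\lambda_j|$ in each coordinate.

Hence the joint laws of $r_0$ and the data in the two models differ in total variation by at most $(n+N)^2/M+\epsilon_N$. Here $\epsilon_N$ does not depend on $M$, and $\epsilon_N\to0$ by the continuity of translation in $L_1$. In the memoryless case $\epsilon_N=0$.

In model (19), $g=\hat\varphi_n-m$ is independent of $r_0$. Write $\operatorname{var}_\mu$ and $\operatorname{cov}_\mu$ for moments under $\mu$. If $0<\operatorname{var}_\mu g<\infty$, then
$$\operatorname{var}_\mu(g-r_0)\ge\operatorname{var}_\mu r_0-\frac{\operatorname{cov}_\mu^2(g,r_0)}{\operatorname{var}_\mu g}.$$
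By the Cauchy–Schwarz inequality on each cell, the last fraction has conditional expectation at most $w/M$ given $g$. Also $\operatorname{var}_\mu r_0\to w$ in probability as $M\to\infty$. So for $w_1<w_2<w$, we have $\operatorname{var}_\mu(g-r_0)>w_2$ with probability tending to one. This is also true when $\operatorname{var}_\mu g$ is zero or infinite.

Transfer the event $\{\hat R_n\le w_1,\ \operatorname{var}_\mu(\hat\varphi_n-m-r_0)>w_2\}$ to the model $Y^r$. For large $M$, (A.1) shows that the certificate fails on this event. Letting $M\to\infty$ gives $P'\{\hat R_n\le w_1\}\le\delta+\epsilon_N$. Finally, let $N\to\infty$ and $w_1\uparrow w$. ∎

**Lemma A.3**

For $k\ge2$ there is a symmetric variable $\chi_k$, with unit variance and $|\chi_k|\le2\sqrt k$, which has the following property. If $g$ is an independent standard normal variable and $0\le y\le1/2$, then the law of $g+\sqrt y\chi_k$ is within $y^k$ of $N(0,1+y)$ in total variation.

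*Proof.* Take for the law of $\chi_k$ the $k$-point Gauss quadrature of $N(0,1)$ (Szegö 1959). Its nodes are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. They are therefore bounded by $2\sqrt k$. The law is symmetric and has the normal moments up to order $2k-1$. Its higher even moments do not exceed the normal ones, because the quadrature error has the sign of the derivative of order $2k$.

Let $He_p$ be the monic Hermite polynomials for the weight $N(0,1)$, so that $E|He_p(g)|\le\sqrt{p!}$. Relative to $N(0,1)$, the density of $g+\sqrt y\chi_k$ is $\sum_py^{p/2}E\chi_k^p\,He_p/p!$. The same formula with normal moments gives the density of $N(0,1+y)$. The distance is thus at most
$$\frac12\sum_{l\ge k}y^l\frac{(2l-1)!!}{\sqrt{(2l)!}}\le\frac12\sum_{l\ge k}y^l\le y^k .\qquad∎$$
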